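\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bA}{\mathbf A}
\newcommand{\bP}{\mathbf P}
\newcommand{\bJ}{\mathbf J}
\allowdisplaybreaks

\begin{document}

\title[Convergence rate of the plug-in bandwidth]{An elementary proof of the convergence rate of the plug-in bandwidth for functional long run covariance estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel estimators of the long run covariance of a functional time series depend on a bandwidth, which is often chosen by the plug-in rule of Rice and Shang. We give a short and self-contained proof of their theorem on the convergence rate of this rule. Fourth order cumulant calculations are replaced by a count: in a quadratic form of a centered $M$-dependent sequence, each term is correlated with only $O(M^2)$ others. The resulting inequality treats all the pilot estimates, and the subtraction of the sample mean, at once. The proof also shows that the original statement needs a qualification when the pilot weight function has order above $7/2$. Under the original assumptions we obtain the stated rate in every case in which it is true, and we show by a Gaussian example that the exceptional cases occur.
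\end{abstract}

\maketitle

\section{Introduction}

When curves are recorded one after another in time, the variability of their sample mean is described by the long run covariance function, and so most inference for such data begins with an estimate of it; see \cite{HK} for background. The usual estimates, introduced for functional data by Horv\'ath et al.\ \cite{HKR} and Panaretos and Tavakoli \cite{PT}, are weighted sums of sample autocovariances in the tradition of Parzen \cite{Parzen}, and their accuracy is governed by a bandwidth. In finite dimensions the bandwidth is commonly chosen by inserting pilot estimates into the formula for its asymptotically optimal value \cite{Andrews,NW,Buhlmann}. Rice and Shang \cite{RS} extended this method to functional time series. Their main result, Theorem 2.1 of \cite{RS}, gives a rate for the relative error of the selected bandwidth. (All references to \cite{RS} are to its arXiv version.)

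The difficulty in that theorem is to bound the variance of the pilot estimates. In \cite{RS} the bound is drawn from Lemma 4.3 of Berkes et al.\ \cite{BHR}, whose proof splits a triple sum of fourth order cumulants into eight parts, divides each part into further regions, and estimates these by moment inequalities from earlier work. Other approaches to quadratic forms of dependent data are available. Liu and Wu \cite{LW} and Xiao and Wu \cite{XW} combine $m$-dependent approximation with martingale inequalities, and van Delft \cite{vD} develops this method for functional data by means of a Burkholder inequality in Hilbert space. The result closest to our main lemma is due to Yaskov \cite[Theorem 2.2]{Yaskov}, who bounds the variance of a quadratic form of a scalar series by a multiple of the sum of its squared coefficients, and applies this to long run variance estimation. His proof uses a fourth moment inequality for linear forms, followed by a case analysis of the orderings of four time indices.

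In this paper we prove the theorem of Rice and Shang without cumulants, martingale inequalities, or fourth moment bounds for sums, and without using any result from the papers above. We write the series as a sum of finitely dependent pieces, and for each pair of pieces we count the covariances that can be nonzero. This gives a Hilbert space inequality of Yaskov's type in a few lines. Since the coefficients are arbitrary, the same inequality covers each pilot estimate, with the sample mean subtracted. Several ingredients are borrowed. The telescoping decomposition is the one used for partial sums by Liu et al.\ \cite{LXW}. Discarding terms with an unmatched index is the classical way to treat quadratic forms of independent variables or blocks, as in \cite{BVZ}. Lemma \ref{lem-cov} adapts a familiar projection argument, see \cite[Proposition 3.1]{vD}, and the bias estimate is Parzen's. The simplification comes from counting before the pieces are summed.

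The theorem cannot be proved exactly as printed, because it is false for some values of its parameters. The optimal bandwidth involves the trace of the long run covariance, whereas the decay condition in \cite{RS} concerns Hilbert--Schmidt norms, which do not control traces in infinite dimensions. (Trace norm conditions are used in related problems, for example in \cite{KSH}.) Our proof gives the stated rate, with no added dependence condition, for all pilot weight functions of order at most $7/2$, and in particular for the orders one and two considered in the simulations of \cite{RS}. For every order it gives a necessary and sufficient condition for that rate.

Section \ref{main} recalls the method and states the results. Section \ref{example} describes the counterexample, and all proofs are in Section \ref{proofs}.

\section{Statement of method and main results}\label{main}

Let $\{X_t,\ t\in\mathbb Z\}$ be a stationary sequence in $H=L^2[0,1]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of whichever Hilbert space is in use, and $\nu_p(Z)=(E\|Z\|^p)^{1/p}$. With the convention $0^0=1$, define elements of $L^2[0,1]^2$ by
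$$
\gamma_\ell(u,v)=\operatorname{cov}(X_0(u),X_\ell(v)),\qquad C^{(p)}=\sum_{\ell\in\mathbb Z}|\ell|^p\gamma_\ell,\qquad C=C^{(0)}.
$$
The integral of $C$ along the diagonal is understood term by term:
$$
\tau=\int_0^1C(u,u)\,du=\sum_{\ell\in\mathbb Z}\tau_\ell,\qquad \tau_\ell=E\langle X_0-EX_0,X_\ell-EX_0\rangle .
$$

A weight function $W_q$ of order $q>0$ is a symmetric function that is continuous on some interval $[-L,L]$, vanishes outside it, and is such that $|x|^{-q}(W_q(x)-1)$ has a finite nonzero limit as $x\to0$. The limit may have either sign. Since $W_q$ is bounded, there is a constant $c$ such that
\begin{equation}\label{weight}
|W_q(x)-1|\le c|x|^a\qquad\text{for all }x\in\mathbb R\text{ and }0\le a\le q .
\end{equation}
For estimating $C$ from $X_1,\dots,X_T$ with the weight function $W_q$, the target bandwidth of \cite{RS} is
\begin{equation}\label{hopt}
h_{opt}=\left(\frac{q\,\|C^{(q)}\|^2\,T}{(\|C\|^2+\tau^2)\int W_q^2(x)\,dx}\right)^{1/(1+2q)} .
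\end{equation}
We suppose throughout that $C\ne0$ and $C^{(q)}\neq0$, as is needed for $h_{opt}$ to be defined and positive. The plug-in method has two steps.

\begin{enumerate}
\item Choose a pilot weight function $W_{q_1}$ and a pilot bandwidth $h_1=h_1(T)\to\infty$. For $p=0,q$ compute
$$
\hat C^{(p)}(u,v)=\frac1T\sum_{s,t=1}^TW_{q_1}\Big(\frac{t-s}{h_1}\Big)|t-s|^p\,(X_s(u)-\bar X(u))(X_t(v)-\bar X(v)),
$$
where $\bar X$ is the sample mean, and put $\hat\tau=\int_0^1\hat C^{(0)}(u,u)\,du$.
\item Obtain $\hat h_{opt}(h_1,q_1)$ from \eqref{hopt} by replacing $C^{(q)},C,\tau$ with $\hat C^{(q)},\hat C^{(0)},\hat\tau$.
\end{enumerate}

The assumptions are those of \cite{RS}.

\begin{assumption}\label{as-1}
$X_t=g(\epsilon_t,\epsilon_{t-1},\dots)$, where $g$ is measurable and the $\epsilon_t$ are iid, and $E\|X_0\|^{4+\delta}<\infty$ for some $\delta>0$. If $X_{0,m}$ is obtained from $X_0$ by replacing $\epsilon_{-m},\epsilon_{-m-1},\dots$ with independent copies, then $\nu_4(X_0-X_{0,m})=O(m^{-\rho})$ for some $\rho>4$.
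\end{assumption}

\begin{assumption}\label{as-2}
$\sum_\ell(1+|\ell|)^{q+r}\|\gamma_\ell\|<\infty$ for some $r\ge q$.
\end{assumption}

The smoothing bias of $\hat\tau$ is the nonrandom number
$$
b_T=\sum_{\ell\in\mathbb Z}\big(W_{q_1}(\ell/h_1)-1\big)\tau_\ell .
$$

\begin{theorem}\label{th-1}
Let Assumptions \ref{as-1} and \ref{as-2} hold, and let $h_1=AT^\kappa$ with $A>0$ and $0<\kappa<1/(2q+1)$. Put $\alpha=\min\{q_1,r\}$ and $\beta=\min\{1/2-\kappa(q+1/2),\kappa\alpha\}$. Then
\begin{equation}\label{rate}
\hat h_{opt}(h_1,q_1)=h_{opt}\big(1+O_P(T^{-\beta})\big)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] $\beta<\kappa(\rho-1/2)$, which is automatic if $\alpha\le7/2$;
\item[(ii)] $\sum_\ell|\ell|^\alpha|\tau_\ell|<\infty$.
\end{enumerate}
In general, \eqref{rate} holds if and only if $b_T=O(T^{-\beta})$.
\end{theorem}

Theorem 2.1 of \cite{RS} asserts \eqref{rate} without qualification. By the last sentence of Theorem \ref{th-1}, any case of that assertion not proved here is false. The proof uses only four moments and $\rho>2$, apart from the remark about $7/2$.

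The same argument applies to the second theorem of \cite{RS}. There the pilot is the flat-top weight function $W_\infty$, which equals $1$ for $|x|\le k_1$, vanishes for $|x|\ge k_2>k_1>0$, and is linear in between.

\begin{assumption}\label{as-3}
$\|\gamma_\ell\|=O(e^{-d|\ell|})$ for some $d>0$.
\end{assumption}

\begin{theorem}\label{th-2}
Let Assumptions \ref{as-1} and \ref{as-3} hold, let $h_1=A\log T$ with $A>1/(2dk_1)$, and put $\eta_T=T^{-1/2}(\log T)^{q+1/2}$. Then
\begin{equation}\label{rate2}
\hat h_{opt}(h_1,\infty)=h_{opt}\big(1+O_P(\eta_T)\big)
\end{equation}
if and only if $b_T=O(\eta_T)$. In particular, \eqref{rate2} holds if $\tau_\ell=O(e^{-d|\ell|})$.
\end{theorem}

\section{A counterexample}\label{example}

The projection onto an $n$-dimensional subspace, divided by $n$, has trace $1$ and Hilbert--Schmidt norm $n^{-1/2}$. Dependence at long lags can therefore be hidden from Assumptions \ref{as-2} and \ref{as-3} by spreading it over many dimensions.

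Fix $\rho>4$ and let $N_k=2^{k!}$ for $k\ge1$. Choose mutually orthogonal subspaces of $H$ with finite dimensions $n_k\ge e^{4N_k}$, and let $\Pi_k$ be the projections onto them. Let $Z_{t,k}$ be independent centered Gaussian elements with covariance operators $\Pi_k/n_k$, and set
\begin{equation}\label{process}
X_t=\sum_{k=1}^\infty\frac1k\Big(Z_{t,k}+N_k^{-\rho-1/2}\sum_{j=N_k}^{2N_k-1}Z_{t-j,k}\Big).
\end{equation}

\begin{theorem}\label{th-3}
The series \eqref{process} satisfies Assumption \ref{as-1} with the given $\rho$, Assumption \ref{as-2} for all $q$ and $r$, and Assumption \ref{as-3}. Moreover $C\ne0$ and $C^{(q)}\ne0$. For this series and any pilot weight function of finite order, \eqref{rate} fails whenever $\beta>\kappa(\rho-1/2)$. The rate \eqref{rate2} fails for every $A>0$.
\end{theorem}

Thus the threshold in Theorem \ref{th-1}(i) is sharp. A concrete failure is given by $q=1$, $q_1=r=4$, $\rho=17/4$ and $\kappa=1/11$, for which $\beta=4/11$. This $\kappa$ is the value $1/(2q+2\alpha+1)$ identified as optimal in \cite{RS}.

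\section{Proofs}\label{proofs}

Nothing above changes when a fixed function is added to every $X_t$, so we take $EX_0=0$. Assumption \ref{as-1} is in force in the three lemmas. In them, $B$ is a bilinear map from $H\times H$ to a separable Hilbert space with $\|B(x,y)\|\le\|x\|\|y\|$, and $G_\ell=EB(X_0,X_\ell)$. We need two such maps: $B(x,y)(u,v)=x(u)y(v)$, for which $G_\ell=\gamma_\ell$, and $B(x,y)=\langle x,y\rangle$, for which $G_\ell=\tau_\ell$.

Put $X_t^{(0)}=0$ and, for $m\ge1$,
$$
X_t^{(m)}=E[X_t\mid\epsilon_t,\dots,\epsilon_{t-m+1}],\qquad Y_t^m=X_t^{(m)}-X_t^{(m-1)} .
$$
Since $X_0-X_0^{(m)}=E[X_0-X_{0,m}\mid\epsilon_0,\epsilon_{-1},\dots]$, Jensen's inequality gives $\nu_4(X_0-X_0^{(m)})=O(m^{-\rho})$. Hence
\begin{equation}\label{decomp}
X_t=\sum_{m=1}^\infty Y_t^m\quad\text{in the norm }\nu_4,\qquad y_m:=\nu_4(Y_0^m)=O(m^{-\rho}).
\end{equation}
Each $Y_t^m$ is a centered function of $\epsilon_t,\dots,\epsilon_{t-m+1}$.

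For a real $T\times T$ matrix $\bA=(a_{st})$, write
$$
Q(\bA)=\sum_{s,t=1}^Ta_{st}B(X_s,X_t),\qquad |\bA|^2=\sum_{s,t=1}^Ta_{st}^2 .
$$

\begin{lemma}\label{lem-var}
$\nu_2\big(Q(\bA)-EQ(\bA)\big)\le K|\bA|$, where $K=8\big(\sum_m my_m\big)^2<\infty$.
\end{lemma}

\begin{proof}
Fix $m$ and $n$, and let $M=\max\{m,n\}$ and $\xi_{st}=B(Y_s^m,Y_t^n)-EB(Y_s^m,Y_t^n)$. Factors whose time indices differ by at least $M$ depend on disjoint sets of innovations. We claim that
$$
E\langle\xi_{st},\xi_{ij}\rangle=E\langle\xi_{st},B(Y_i^m,Y_j^n)\rangle
$$
vanishes unless both $i$ and $j$ are at distance less than $2M$ from $\{s,t\}$. Suppose that $i$ is at distance at least $2M$; the argument for $j$ is the same. If $|i-j|<M$, then $(Y_i^m,Y_j^n)$ is independent of the centered variable $\xi_{st}$. If $|i-j|\ge M$, then the centered variable $Y_i^m$ is independent of $(\xi_{st},Y_j^n)$. In both cases the expectation is zero by linearity.

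Thus each $\xi_{st}$ is correlated with at most $(8M)^2$ of the $\xi_{ij}$, and each covariance is at most $y_m^2y_n^2$ in absolute value by the Cauchy--Schwarz inequality. Using $|a_{st}a_{ij}|\le(a_{st}^2+a_{ij}^2)/2$ and $M\le mn$, we get
$$
\nu_2\Big(\sum_{s,t}a_{st}\xi_{st}\Big)\le 8\,my_m\,ny_n\,|\bA| .
$$
By \eqref{decomp} and the triangle inequality, summing over $m$ and $n$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem-cov}
$\sum_\ell(1+|\ell|)^a\|G_\ell\|<\infty$ for $0\le a<\rho-1/2$.
\end{lemma}

\begin{proof}
The integral of $Y_t^m$ with respect to its oldest argument $\epsilon_{t-m+1}$ is zero. Hence $EB(Y_0^m,Y_\ell^n)=0$ unless the two factors have the same oldest argument, that is, unless $n=m+\ell$. With $\sigma_m=\nu_2(Y_0^m)$ this gives $\|G_\ell\|\le\sum_m\sigma_m\sigma_{m+|\ell|}$, so the sum in the lemma is at most $2(\sum_nn^a\sigma_n)^2$. The same observation shows that the $Y_0^n$ are orthogonal, whence
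$$
\sum_{N<n\le2N}n^a\sigma_n\le(2N)^aN^{1/2}\,\nu_2(X_0-X_0^{(N)})=O(N^{a+1/2-\rho}).
$$
This is summable over $N=1,2,4,\dots$.
\end{proof}

\begin{lemma}\label{lem-pilot}
Let $W$ be bounded with bounded support, let $p\ge0$, and put $w_\ell=W(\ell/h)|\ell|^p$. Uniformly in $1\le h\le T$,
$$
\nu_2\Big(\frac1T\sum_{s,t=1}^Tw_{t-s}B(X_s-\bar X,X_t-\bar X)-\sum_\ell w_\ell G_\ell\Big)=O\Big(\frac{h^{p+1/2}}{T^{1/2}}\Big).
$$
\end{lemma}

\begin{proof}
Only $O(h)$ of the $w_\ell$ are nonzero, and they are $O(h^p)$. Let $\bA=(w_{t-s}/T)$, let $\bJ$ be the matrix with all entries $1/T$, and let $\bP=\mathbf I-\bJ$. The statistic in the lemma is $Q(\bP\bA\bP)$. As $\bP$ is an orthogonal projection,
$$
|\bP\bA\bP|\le|\bA|=O(h^{p+1/2}T^{-1/2}),
$$
so by Lemma \ref{lem-var} it remains only to compute the mean. The entries of $\bJ\bA$, $\bA\bJ$ and $\bJ\bA\bJ$ are column, row and overall averages of $\bA$, and so those of $\bP\bA\bP-\bA$ are $O(h^{p+1}/T^2)$. Since $\sum_\ell\|G_\ell\|<\infty$, we have, with errors measured in norm,
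$$
EQ(\bP\bA\bP)=\sum_\ell\Big(1-\frac{|\ell|}T\Big)_+w_\ell G_\ell+O\Big(\frac{h^{p+1}}T\Big)=\sum_\ell w_\ell G_\ell+O\Big(\frac{h^{p+1}}T\Big).
$$
This suffices because $h/T\le(h/T)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-1}]
By \eqref{weight} and Assumption \ref{as-2}, for $p=0,q$,
\begin{equation}\label{bias}
\Big\|\sum_\ell\big(W_{q_1}(\ell/h_1)-1\big)|\ell|^p\gamma_\ell\Big\|\le ch_1^{-\alpha}\sum_\ell|\ell|^{p+\alpha}\|\gamma_\ell\|=O(T^{-\beta}).
\end{equation}
Also $h_1^{q+1/2}T^{-1/2}=O(T^{-\beta})$. Lemma \ref{lem-pilot}, applied with the two choices of $B$, therefore gives
\begin{equation}\label{three}
\big(\|\hat C^{(q)}\|,\|\hat C^{(0)}\|,\hat\tau\big)=\big(\|C^{(q)}\|,\|C\|,\tau+b_T\big)+O_P(T^{-\beta}),
\end{equation}
and $b_T\to0$ by Lemma \ref{lem-cov} and dominated convergence.

Up to a factor that cancels in $\hat h_{opt}/h_{opt}$, the bandwidth is the function $(x^2/(y^2+z^2))^{1/(1+2q)}$ of these three numbers. This function is smooth near $(\|C^{(q)}\|,\|C\|,\tau)$. Its Lipschitz property disposes of the random error in \eqref{three}, and differentiation in $z$ then gives
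\begin{equation}\label{expansion}
\frac{\hat h_{opt}}{h_{opt}}=1-(\lambda+o(1))\,b_T+O_P(T^{-\beta}),\qquad\lambda=\frac{2\tau}{(1+2q)(\|C\|^2+\tau^2)} .
\end{equation}
Here $\lambda>0$. Indeed, the covariance function of $T^{1/2}\bar X$ tends to $C$ and has norm at most $TE\|\bar X\|^2$, which tends to $\tau$, so that $\tau\ge\|C\|>0$. Thus \eqref{rate} is equivalent to $b_T=O(T^{-\beta})$.

Finally, let $a=\beta/\kappa$, so that $a\le\alpha\le q_1$. By \eqref{weight},
$$
|b_T|\le cA^{-a}T^{-\beta}\sum_\ell|\ell|^a|\tau_\ell| .
$$
The sum is finite by Lemma \ref{lem-cov} in case (i), and by hypothesis in case (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-2}]
The left side of \eqref{bias} is now at most
$$
\sum_{|\ell|\ge k_1h_1}|\ell|^p\|\gamma_\ell\|=O(h_1^pe^{-dk_1h_1})=O(\eta_T),
$$
and $h_1^{q+1/2}T^{-1/2}=O(\eta_T)$. So \eqref{three} and \eqref{expansion} hold with $\eta_T$ in place of $T^{-\beta}$. If $\tau_\ell=O(e^{-d|\ell|})$, the same tail bound gives $b_T=O(\eta_T)$.
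\end{proof}

\begin{proof}[Proof of Theorem \ref{th-3}]
The terms of \eqref{process} lie in orthogonal subspaces and have mean squared norms at most $2k^{-2}$. So the series converges almost surely, and defines a Gaussian function of the iid variables $\epsilon_t=(Z_{t,k})_{k\ge1}$. We have
$$
E\|X_0-X_{0,m}\|^2\le2\sum_{k:\,2N_k>m}k^{-2}N_k^{-2\rho}=O(m^{-2\rho}).
$$
A centered Gaussian element $Z$ has moments of all orders, and $E\|Z\|^4\le3(E\|Z\|^2)^2$. Assumption \ref{as-1} follows.

The function $\gamma_\ell$ is the kernel of $\sum_kk^{-2}\phi_k(\ell)\Pi_k/n_k$, and $\tau_\ell=\sum_kk^{-2}\phi_k(\ell)$, where
\begin{equation}\label{phi}
\phi_k(\ell)=\mathbf 1\{\ell=0\}+N_k^{-\rho-1/2}\,\mathbf 1\{N_k\le|\ell|<2N_k\}+N_k^{-2\rho-1}(N_k-|\ell|)_+ .
\end{equation}
Here $0\le\phi_k\le2$, $\sum_\ell\phi_k(\ell)\le4$, and $\phi_k(\ell)=0$ for $|\ell|\ge2N_k$. Therefore
$$
\|\gamma_\ell\|\le2\sum_{k:\,2N_k>|\ell|}k^{-2}e^{-2N_k}\le4e^{-|\ell|},
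$$
which gives Assumptions \ref{as-2} and \ref{as-3}. Since all $\phi_k$ are nonnegative and $\phi_1(2)>0$, neither $C$ nor $C^{(q)}$ is zero.

It remains to bound $b_T$ from below in absolute value. Let $W$ be the pilot weight function, supported in $[-L,L]$. In both settings $|W(x)-1|\le c|x|^a$ for some $a>\rho-1/2$: take $a=q_1\ge\beta/\kappa$ in the first, and $a=\rho$ for $W_\infty$. For large $k$, let $T_k$ be the largest $T$ with $h_1(T)\le N_k/(2L)$, so that $h_1(T_k)\sim N_k/(2L)$. We split
$$
b_{T_k}=\sum_{j\ge1}j^{-2}\sum_\ell\big(W(\ell/h_1(T_k))-1\big)\phi_j(\ell)
$$
at $j=k$. Since $N_{k-1}=N_k^{1/k}$, the terms with $j<k$ contribute
$$
O\big((N_{k-1}/N_k)^a\big)=O\big(N_k^{-a(1-1/k)}\big).
$$
For $j\ge k$, the first term of \eqref{phi} contributes nothing, and the third contributes $O(N_k^{1-2\rho})$ in total. The second is supported on lags at which the weight is zero, and so contributes $-2\sum_{j\ge k}j^{-2}N_j^{1/2-\rho}$. This last contribution dominates, because $a>\rho-1/2$ and $k^2=N_k^{o(1)}$. Hence, for large $k$,
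$$
|b_{T_k}|\ge k^{-2}N_k^{1/2-\rho}=h_1(T_k)^{1/2-\rho+o(1)} .
$$
If $h_1=AT^\kappa$ and $\beta>\kappa(\rho-1/2)$, this is not $O(T_k^{-\beta})$. If $h_1=A\log T$, it is not $O(\eta_{T_k})$. Theorems \ref{th-1} and \ref{th-2} now show that \eqref{rate} fails, and that \eqref{rate2} fails when $A>1/(2k_1)$. For any $A>0$, the proof of Theorem \ref{th-2} gives \eqref{expansion} with remainder $O_P(\eta_T+T^{-Ak_1}\log^qT)$. This is of smaller order than $|b_T|$ along $T_k$, so \eqref{rate2} fails in that case too.
\end{proof}

\end{document}
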